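# A Storage Barrier for Generalized Asynchronous Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, the storage needed to solve symmetric positive definite systems by local asynchronous iteration. Each processor knows one equation, owns one finite register, and applies an arbitrary nonlinear rule to delayed copies of that register and of the registers of the other unknowns in its equation. For right-hand sides of random signs, the root mean square error must be at most $\varepsilon$ after a number of rounds that is arbitrary but independent of the matrix. For spectra in $[1/\kappa,1]$, with $\kappa\ge9$ and $\varepsilon\le\kappa^{-2}$, every such method needs at least $c\sqrt\kappa\log(1/\varepsilon)$ bits per unknown. If processors read their own registers without delay, $O(\log(1/\varepsilon))$ bits suffice. For $x=Bx+b$ with at most two nonzeros per row, $\|B\|_2\le\lambda\in[1/2,1)$ and $\varepsilon\le1-\lambda$, a similar barrier appears exactly when $\|B\|_\infty$ is allowed to exceed one.

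*Key words:* Systems of linear equations, Asynchronous iteration, Chazan–Miranker condition, Storage lower bound.

## 1. Introduction

Chazan and Miranker [7] proved that the iteration $x\mapsto Bx+b$ converges under all admissible delays if and only if $\rho(|B|)<1$. Its nonlinear counterpart, contraction in a weighted maximum norm, underlies much of the later theory [11], including the multisplitting methods of Bru, Elsner and Neumann [6], Su [18] and Bai [4]. The condition fails for the usual splittings of many positive definite matrices, and it also restricts second order acceleration [8]. But the necessity theorem concerns a given linear iteration. It leaves open whether a few auxiliary variables, time stamps or nonlinear safeguards could remove the restriction.

Bai's GAMI-method suggests a precise form of this question. Besides the delays $s$ in the argument of the operator, it has independent delays $t$ in the old value with which the result is combined. Su's method is the case in which that value is current, and the convergence theorem of [4] treats both cases alike. We let the combination be an arbitrary function and show that the two cases then differ greatly.

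Our processors each know one equation and read only the registers belonging to it. The number of rounds must be bounded over the whole matrix class, and the error is averaged over right-hand sides. Section 2 gives the definitions. In this model we obtain the following numbers of bits per unknown.

* Take symmetric matrices with spectrum in $[1/\kappa,1]$, where $\kappa\ge9$ and $\varepsilon\le\kappa^{-2}$, and put $K=\sqrt\kappa\log(1/\varepsilon)$. The least storage lies between $cK$ and $CK\log K$. It is $O(\log(1/\varepsilon))$ when a processor's own register is current (Theorem 4.1).
* Take $x=Bx+b$ with at most two nonzeros per row, $\|B\|_2\le\lambda\in[1/2,1)$ and $\|B\|_\infty\le\beta$. Let $\varepsilon\le1-\lambda$ and $K=\log(1/\varepsilon)/(1-\lambda)$. The least storage is $O(\log(1/\varepsilon))$ for $\beta=1$. For each fixed $\beta>1$ it lies between $cK/\log K$ and $CK\log K$ (Theorem 5.1).

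In both cases $K$ is the order of the synchronous iteration count. Thus no rule does substantially better than recording the whole history of a synchronous iteration.

The upper bounds adapt known devices: synchronizers [1], stored histories [2] and quantized increments [14]. The lower bounds are our contribution, and we know of no earlier bounds of this kind for arbitrary asynchronous rules. The familiar lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ (see [9]) count matrix-vector products, and are attained with a constant number of vectors. The closest memory bound known to us is that of Jain, Koehler, Liu and Mossel [13] for reconstruction on trees. There the number of bits is logarithmic in the inverse distance to criticality, whereas here it is polynomial.

## 2. Description of the Local Asynchronous Methods

Consider $Ax=b$ of order $n$, with solution $x^*$. Put $N(i)=\{j\ne i:a_{ij}\ne0\}$ and $\|x\|_*^2=n^{-1}\sum_ix_i^2$.

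A *local method with $w$ bits* has a set $\Sigma$ of at most $2^w$ register states and an output map $\varphi:\Sigma\to\mathbb R$. Processor $i$ also has a read-only seed $\omega_i$, which is not charged to its storage. The seeds are independent and uniform on a finite set. The iteration is

$$z_i^{p+1}=\begin{cases}F_i\Big(z_i^{t^{(i)}(p)},\big(z_j^{s_j^{(i)}(p)}\big)_{j\in N(i)}\Big),&i\in J(p),\\ z_i^p,&i\notin J(p).\end{cases}\tag{2.1}$$

The rule $F_i$ and the initial state $z_i^0$ may depend arbitrarily on $n$, $i$, $b_i$, $\omega_i$ and the $i$-th row of $A$, including its column indices. As in [4], each $i$ belongs to infinitely many of the nonempty sets $J(p)$, and the delayed indices are at most $p$ and tend to infinity. We do not require the registers to converge.

We say that *$R$ rounds are complete* at time $p$ if $[0,p)$ can be cut into $R$ consecutive intervals such that:

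(a) every processor writes in every interval;

(b) every value read in interval $l$ was written in interval $l-1$ or $l$, the initial values counting as interval $0$.

Let the $b_i$ be independent uniform signs. A method *solves a class $\mathcal C$ to accuracy $\varepsilon$* if there is $R\ge1$ such that

$$\mathbb E\,\sup\|\varphi(z^p)-x^*\|_*^2\le\varepsilon^2\qquad\text{for all }A\in\mathcal C.\tag{2.2}$$

The supremum is over all runs and all times at which $R$ rounds are complete. The objects $\Sigma,\varphi,R$ and the seed set may depend on $\mathcal C$ and $\varepsilon$, but not on $A$. Since (2.2) is an average over $b$, our lower bounds also cover methods that are accurate for every $b$.

Let $w(\mathcal C,\varepsilon)$ be the least possible $w$. Let $w_0(\mathcal C,\varepsilon)$ be the least $w$ when only runs with $t^{(i)}(p)=p$ are admitted. We study two classes, each containing matrices of all orders:

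* $\mathcal S(\kappa)$, the symmetric matrices with spectrum in $[1/\kappa,1]$. Here $\kappa\ge9$ and $0<\varepsilon\le\kappa^{-2}$, and we put $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $K=\sqrt\kappa\log(1/\varepsilon)$.
* $\mathcal B(\lambda,\beta)$, the matrices $I-B$ such that $B$ has at most two nonzeros per row, $\|B\|_2\le\lambda$ and $\|B\|_\infty\le\beta$. Here $1/2\le\lambda<1$, $\beta\ge1$ and $0<\varepsilon\le1-\lambda$, and we put $K=\log(1/\varepsilon)/(1-\lambda)$.

In both cases $\delta=1-\lambda$. The positive constants $c,C$ are absolute, except that they may depend on $\beta$ in Section 5.

## 3. Preliminary Knowledge

For a family of sets $S=(S_i)$, let $F(S)_i$ be the set of values of $F_i$ when each argument ranges over its own set. Define

$$\Omega_i^0=\{z_i^0\},\qquad\Omega^{j+1}=\Omega^j\cup F(\Omega^j),\qquad S^{l,j}=F^l(\Omega^j).$$

Put $\Omega=\bigcup_j\Omega^j$ and $S^l=F^l(\Omega)=\bigcup_jS^{l,j}$. Monotonicity gives

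$$S^{l,j}\cup S^{l+1,j}\subset S^{l,j+1},\qquad S^{l+1}\subset S^l.\tag{3.1}$$

**Lemma 3.1.** *Condition (2.2) implies*

$$\mathbb E\,\frac1n\sum_i\max_{z\in S_i^R}|\varphi(z)-x_i^*|^2\le\varepsilon^2.\tag{3.2}$$

*Proof.* In the first interval, generate all elements of the finite sets $\Omega_i$, and then write all elements of the $S_i^1$. In interval $l$, write all elements of the $S_i^l$, using the values in $S^{l-1}$ written in the previous interval. In interval $R$, let each processor write its worst value last. The run can then be continued synchronously. ∎

The next lemma removes the dependence on indices by the Ramsey argument of Naor and Stockmeyer [17]. Fix integers $D$ and $D_0$. Call a row *regular* if it has $D$ off-diagonal nonzeros, $D_0$ of them to the left of the diagonal.

**Lemma 3.2.** *Suppose (2.2) holds for one of our classes. Let $\mathbf A$ be a random matrix of order $N$ taking finitely many values in that class. Then there are rules for $\mathbf A$ that satisfy (3.2), averaged also over $\mathbf A$, with $2\varepsilon^2$ in place of $\varepsilon^2$, and have the following property. On all regular rows, $(F_i,z_i^0)$ is one and the same function of $b_i$, $\omega_i$ and the ordered list of coefficients.*

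*Proof.* A $(D+1)$-subset of $\{1,\dots,n\}$ specifies a processor, namely its $(D_0+1)$-st element, together with that processor's neighbours. Colour the subset by the function the processor uses on the coefficient lists occurring in $\mathbf A$. The number of colours does not depend on $n$. For large $n$, repeated use of Ramsey's theorem gives disjoint homogeneous $N$-sets covering at least half the indices.

Place an order-preserving copy of $\mathbf A$ on each of these sets, and the identity on the remaining indices. The resulting matrix lies in the class. By (3.2), some block has the required accuracy. ∎

We use the following standard facts. Here KL is relative entropy and $h(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2$. Recall that $h^2\le\mathrm{KL}$, that $\|\mu-\nu\|_1\le2h$, and that $h^2$ is convex and is subadditive on product measures.

(1) If $\mathbb Ee^{\langle y,X\rangle}\le e^{|y|^2/2}$ for all $y$, then $|\mathbb E[X\mid E]|^2\le2\log(1/\mathbb P(E))$ for every event $E$ of positive probability. This follows from Jensen's inequality.

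(2) If a law has density at most $1/q$ with respect to $\prod\mu_a$, its marginals $\hat\mu_a$ satisfy $\sum_a\mathrm{KL}(\hat\mu_a\|\mu_a)\le\log(1/q)$.

(3) Let $\det_2(I-H)=\det(I-H)e^{\operatorname{tr}H}$, and let $\|H\|_F$ be the Hilbert–Schmidt norm. Carleman's inequalities [10, §XI.6] state that

$$|{\det}_2(I-H)|\le e^{\|H\|_F^2/2},\qquad|{\det}_2(I-H)|\,\|(I-H)^{-1}\|\le e^{(1+\|H\|_F^2)/2}.$$

If $H$ is nilpotent, then $\det_2(I-\zeta H)=1$ for all $\zeta$, and Cauchy's estimate gives

$$\|H^k\|\le e^{1/2}\big(e\|H\|_F^2/k\big)^{k/2}.\tag{3.3}$$

**Lemma 3.3.** *The following upper bounds hold.*

(i) *$w(\mathcal C,\varepsilon)\le CK\log K$ for both classes.*

(ii) *$w_0(\mathcal S(\kappa),\varepsilon)\le C\log(1/\varepsilon)$.*

(iii) *$w(\mathcal B(\lambda,1),\varepsilon)\le C\log(1/\varepsilon)$.*

*Proof.* (i) Start from $x^{-1}=x^0=0$ and put $x^{k+1}=x^k+u^k$, where for the two classes respectively

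$$u^k=\lambda^2(x^k-x^{k-1})+(1+\lambda)^2(b-Ax^k),\qquad u^k=b-Ax^k.$$

A perturbation of an iterate is propagated over $k$ steps by a matrix of spectral norm at most $(k+1)\lambda^k$. In the first case this is the bound for Chebyshev polynomials of the second kind. Also $\|A^{-1}\|_2\le4\delta^{-2}$.

Put $\mu=(1+\lambda)/2$ and replace the increment $u^k$ by $\mu^kQ(u^k/\mu^k)$. Here $Q$ rounds each component at random to an adjacent integer, with bias at most $2^{-L}$, and then clips it to $[-M,M]$. Each step uses a separate part of the seed. Write the resulting perturbation as $\rho^k+e^k$, where $\rho^k$ is the conditionally centred rounding error, so that $|\rho_i^k|\le\mu^k$.

By linearity $u^k=\bar u^k+\tilde u^k$, where $\bar u^k$ is driven by $b$ and the $\rho^j$, and $\tilde u^k$ by the $e^j$. Azuma's inequality gives $\mathbb P(|\bar u_i^k|>y\mu^k)\le2e^{-y^2/2P^2}$, with $P=C\delta^{-C}$. Moreover

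$$|e_i^k|\le2^{-L}+\big(|\bar u_i^k|-(M-1)\mu^k\big)_++|\tilde u_i^k|.$$

Thus $\gamma_k=(\mathbb E\|e^k\|_*^2)^{1/2}$ satisfies

$$\gamma_k\le\gamma+C\sum_{j<k}(k-j+1)\gamma_j,\qquad\gamma=2^{-L}+CPe^{-(M-1)^2/4P^2}.$$

Hence $\gamma_k\le C^k\gamma$, and the root mean square error at step $k$ is at most $P\mu^k+C^k\gamma$. Choose integers $R\approx C_1K$, $L\approx C_2K$ and $M\approx C_2PK$, with first $C_1$ and then $C_2$ large. The error at step $R$ is then at most $\varepsilon$.

The register stores the $R$ integers produced by $Q$, which takes $O(K\log K)$ bits. Each update recomputes the whole list from the lists read. An entry depends only on earlier entries of the neighbours. So every value written in round $l$ has its first $l$ entries correct.

(ii) Use $x^{k+1}=Q(x^k+b-Ax^k)$, where now $Q$ clips to $[-M,M]$, with $M=8\kappa^3/\varepsilon$, and rounds with error at most $\varepsilon/4\kappa$. Clipping is nonexpansive. It moves $x^*$ by at most $\varepsilon/4\kappa$ in root mean square, because $\mathbb E(x_i^*)^4\le3\kappa^4$. Hence $k_1=O(\kappa\log(1/\varepsilon))$ steps give accuracy $\varepsilon$.

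Store $(k,x_i^k,x_i^{k-1})$, and advance only if $k<k_1$ and all counters read from neighbours are at least $k$. Since a processor's own register is current, counters never decrease. Since $A$ is symmetric, neighbouring counters differ by at most one, so the required values are available. By induction, every value written in round $l$ has counter at least $\min(l,k_1)$.

(iii) Replace $B$ by $(1-\eta)B$, with $\eta=\varepsilon\delta^2/2$. This changes the solution by at most $\varepsilon/2$ and gives a maximum norm contraction with factor $1-\eta$. Iterate it in $[-1/\eta,1/\eta]^n$ with rounding error at most $\eta\varepsilon/4$. ∎

In the lower bounds we may assume that $\varepsilon$ is below a small constant. Otherwise $K$ is bounded, and $w\ge1$ is enough.

## 4. Storage Theory for Symmetric Positive Definite Systems

**Theorem 4.1.** *Let $\kappa\ge9$, $0<\varepsilon\le\kappa^{-2}$ and $K=\sqrt\kappa\log(1/\varepsilon)$. For the local methods of Section 2,*

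$$cK\le w(\mathcal S(\kappa),\varepsilon)\le CK\log K,\qquad w_0(\mathcal S(\kappa),\varepsilon)\le C\log(1/\varepsilon).$$

*Proof.* Only the lower bound remains. We construct an operator $M$ that describes how a processor responds to its neighbours. Accuracy makes $\lambda$ an approximate eigenvalue of $M$. Arbitrary delays confine the approximate eigenvector to a subspace on which $M$ is nilpotent. On that subspace, storage bounds the Hilbert–Schmidt norm.

**Step 1. Passage to a tree.** Let $D$ be even. Take a finite group $\Gamma$ with elements $g_1,\dots,g_{D/2}$. On $\Gamma\times\{1,\dots,L\}$ join $(g,l)$ to $(gg_a,l+2a-1)$, and label this edge $a$ at its lower end and $-a$ at its upper end. Number the vertices by increasing $l$.

The graph is bipartite and has maximum degree at most $D$. Away from the ends its rows are regular, with $D_0=D/2$, and the neighbours appear in the order of their labels. Free groups are residually finite. Hence, for any given radius, we can choose $\Gamma$ and $L$ so that all but an arbitrarily small fraction of the balls of that radius are balls of the $D$-regular tree.

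By Marcus, Spielman and Srivastava [16], a bipartite graph of maximum degree at most $D$ has a signed adjacency matrix $H$ with $\|H\|_2\le2\sqrt{D-1}$. Conjugate $H$ by a diagonal matrix of independent uniform signs. The edge signs on each subtree are then independent and uniform, and

$$\mathbf A=\frac{(1+\lambda^2)I-\lambda D^{-1/2}H}{(1+\lambda)^2}\in\mathcal S(\kappa).$$

Apply Lemma 3.2 along a sequence of such graphs, with radius tending to infinity and exceptional fraction tending to zero. For fixed $D$ there are finitely many common rules, so one recurs infinitely often. Run this rule on the infinite tree, with independent edge signs, right-hand sides and seeds.

By (3.1), $\sum_{l=0}^R|S_u^{l,j}|$ is nondecreasing in $j$, and it is at most $Z=(R+1)|\Sigma|$. So for some $j\le Z^2$ it changes between $j$ and $j+1$ with probability at most $1/Z$. For this $j$, (3.1) gives

$$\mathbb P\big(S_u^{0,j}\supset S_u^{1,j}\supset\dots\supset S_u^{R,j}\big)\ge1-1/Z.\tag{4.1}$$

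We let $D\to\infty$ along a subsequence on which $j$ is constant. Define the *transcript*

$$T_u=\big((b_u,\Omega_u^0),\Omega_u^1,\dots,\Omega_u^j,S_u^{1,j},\dots,S_u^{R,j}\big).$$

It ranges over a finite set $\mathcal T$ independent of $D$. Each entry is determined by the data at $u$ and by earlier entries at $u$ and its neighbours. We call this property causality. For $\tau\in\mathcal T$, write $S^l(\tau)$ for its set $S^{l,j}$.

Order $\Sigma$. Let $f(\tau)=\varphi(\min S^R(\tau))$, and let $\operatorname{osc}(\tau)$ be the oscillation of $\varphi$ on $S^R(\tau)$. Denote the neighbours of $u$ by $v_a$ and the corresponding edge signs by $\sigma_a$. Lemma 3.2 and $\|\mathbf A\|_2\le1$ give

$$\begin{gathered}\mathbb E\operatorname{osc}(T_u)^2\le8\varepsilon^2,\\ \mathbb E\Big|(1+\lambda^2)f(T_u)-\frac{\lambda}{\sqrt D}\sum_a\sigma_af(T_{v_a})-(1+\lambda)^2b_u\Big|^2\le32\varepsilon^2.\end{gathered}\tag{4.2}$$

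We may assume that the law $\pi_D$ of $T_u$ converges to a law $\pi$. Call $\tau$ *common* if $\pi(\tau)>0$. Norms and inner products below are those of $\mathcal H=L^2(\pi)$, whose elements we extend by zero to $\mathcal T$. Constants in $O(\cdot)$ may depend on everything except $D$.

**Step 2. Most neighbours are almost independent of $u$.** Replace $u$ by a source that emits the fixed transcript $\tau$. Let $q_{\tau,a}$ be the resulting joint law of $\sigma_a$ and the transcript of $v_a$. By causality, $T_u=\tau$ exactly when the responses to this source make $u$ produce $\tau$. The branches at $u$ are independent, so

$$\mathbb P\big(T_u=\tau,\ (\sigma_a,T_{v_a})_a=\xi\big)=\chi_\tau(\xi)\prod_aq_{\tau,a}(\xi_a),\qquad0\le\chi_\tau\le1.\tag{4.3}$$

Here $\chi_\tau(\xi)$ is the probability, over $b_u$ and $\omega_u$, that the inputs $\xi$ produce $\tau$. The same argument on the two sides of one edge gives

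$$P_a(\tau,\sigma,\tau'):=\mathbb P(T_u=\tau,\sigma_a=\sigma,T_{v_a}=\tau')=2q_{\tau,a}(\sigma,\tau')\,q_{\tau',-a}(\sigma,\tau).\tag{4.4}$$

Put $\hat q_{\tau,a}=P_a(\tau,\cdot,\cdot)/\pi_D(\tau)$ and $\bar q(\sigma,\tau')=\pi_D(\tau')/2$. By (4.3) and fact (2),

$$\sum_a\mathrm{KL}(\hat q_{\tau,a}\|q_{\tau,a})\le\log(1/\pi_D(\tau)).$$

By (4.4), the density of $P_a$ with respect to $\pi_D\otimes\bar q$ is the product of $\hat q_{\tau,a}/q_{\tau,a}$ and $\hat q_{\tau',-a}/q_{\tau',-a}$. Hence

$$\sum_a\mathrm{KL}(P_a\|\pi_D\otimes\bar q)\le2\log|\mathcal T|,$$

a variant of the edge-vertex entropy inequality (see [3]). The triangle inequality for $h$ now gives

$$\sum_ah(q_{\tau,a},\bar q)^2=O(1)\qquad\text{for common }\tau.\tag{4.5}$$

For $y:\mathcal T\to\mathbb R$ and common $\tau$, put

$$m_y(\tau)=\frac1{\sqrt D}\sum_a\mathbb E_{q_{\tau,a}}[\sigma y(\tau')],\qquad G_\tau(y)=\frac1{\sqrt D}\sum_a\sigma_ay(T_{v_a})-m_y(\tau).$$

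By (4.5) and the Cauchy–Schwarz inequality, $|m_y(\tau)|\le O(1)\|y\|+o(1)$. Under $\prod_aq_{\tau,a}$, the variance of $G_\tau(y)$ tends to $\|y\|^2$, and its exponential moments are bounded by Hoeffding's lemma. In view of (4.3), the values of $y$ on uncommon transcripts are therefore negligible.

Along a further subsequence, $m_y$ converges for every $y$, and $(T_u,G_{T_u})$ converges in law to a pair $(T,G)$. We regard $G$ as a random vector in $\mathcal H$, with $G(y)=\langle G,y\rangle$, and define

$$Mg=\mathbb E[g(T)G],\qquad g\in\mathcal H.$$

We claim that

$$\lim m_y=My.\tag{4.6}$$

This plays the role of the Onsager term in approximate message passing [5]. For $g,y\in\mathcal H$, we compute the limit of $\mathbb E[g(T_u)D^{-1/2}\sum_a\sigma_ay(T_{v_a})]$ in two ways. By definition it is $\langle Mg,y\rangle+\langle g,\lim m_y\rangle$.

Alternatively, write each factor in (4.4) as $\bar q$ plus a deviation. The constant term vanishes after multiplication by $\sigma$ and summation. The product of the deviations contributes $O(D^{-1/2})$ by (4.5). The linear terms give $\langle g,\lim m_y\rangle+\langle y,\lim m_g\rangle$. Comparing the two expressions proves (4.6).

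**Step 3. A perturbed experiment.** Let $\eta=D^{-1/4}$ and $y\in\mathcal H$. Independently with probability $\eta$, replace each branch at $u$ by a source whose sign and transcript have the law

$$\bar q(\sigma,\tau')+\frac{\sigma y(\tau')\pi(\tau')}{2\eta\sqrt D}.\tag{4.7}$$

This is a probability law for large $D$. Denote the resulting experiment by $\mathbb P^y$. Formula (4.3) holds for it, with $q_{\tau,a}$ replaced by

$$q^y_{\tau,a}=(1-\eta)q_{\tau,a}+\eta\bar q+\frac{\sigma y\pi}{2\sqrt D}.$$

Fix a common $\tau$, and put $h_a=h(q_{\tau,a},\bar q)$. By convexity, $\sum_ah(q_{\tau,a}^0,q_{\tau,a})^2\le\eta\sum_ah_a^2\to0$. So the corresponding product measures are asymptotically equal in $L^1$.

Write $q_{\tau,a}^y/q_{\tau,a}^0=1+Y_a$. Under $q^0_{\tau,a}$ the variable $Y_a$ is centred, and $|Y_a|=O(D^{-1/4})$. For all but $O(1)$ labels we have $q^0_{\tau,a}\ge\pi/4$ on common transcripts, and for these labels

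$$|\sqrt D\,Y_a-\sigma y|=O(h_a)+o(1).$$

Consequently $\sum Y_a-G_\tau(y)\to0$ and $\sum Y_a^2\to\|y\|^2$ in probability, and $\prod(1+Y_a)$ has bounded second moment. Expanding the logarithm gives

$$\Big\|\prod_aq_{\tau,a}^y-e^{G_\tau(y)-\|y\|^2/2}\prod_aq_{\tau,a}\Big\|_1\to0.\tag{4.8}$$

Uncommon transcripts remain negligible under $\mathbb P^y$. To see this, take the shortest initial segment of such a transcript that begins no common transcript. Choose a common $\tau$ agreeing with this segment before its last entry. By causality, the probabilities of the segment under $\mathbb P$ and $\mathbb P^y$ are integrals of one $[0,1]$-valued function against $\prod q_{\tau,a}$ and $\prod q^y_{\tau,a}$. The first tends to zero. So does the second, by (4.8) and the Cauchy–Schwarz inequality.

Thus, for every function $g$ on $\mathcal T$,

$$\mathbb E^yg(T_u)\longrightarrow\mathbb E\big[g(T)e^{G(y)-\|y\|^2/2}\big].\tag{4.9}$$

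Taking $g=1$ shows that $G$ is a standard Gaussian vector. Hence $\|M\|\le1$ and $M1=0$. The perturbation does not affect the law of $b_u$, so also $Mb=0$.

From now on $f$ denotes its restriction to the common transcripts. By (4.2) and (4.6), the variable

$$\rho=(1+\lambda^2)f(T)-\lambda G(f)-\lambda(Mf)(T)-(1+\lambda)^2b(T)$$

has $L^2$ norm at most $6\varepsilon$. The triangle inequality gives $\|f\|\ge1/2$. Also $\mathbb E[\rho G]=(I-\lambda M)(M-\lambda I)f$, whence

$$\|(M-\lambda I)f\|\le6\varepsilon/\delta.\tag{4.10}$$

**Step 4. The effect of arbitrary delays.** Call two transcripts *$l$-linked* if their sets $S^i$ intersect for every $0\le i\le l$. Any two transcripts are $(-1)$-linked. Let $\mathcal V_l\subset\mathcal H$ consist of the functions that agree on all $l$-linked common pairs. These are the functions of the connected component of the linking graph, as in the common information of Gács and Körner [12]. We have $\mathcal V_{-1}\subset\dots\subset\mathcal V_R$, and $\mathcal V_{-1}$ consists of the constants.

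Let $l<R$ and $y\perp\mathcal V_l$. Then $y\pi$ is a linear combination of differences of point masses at $l$-linked common pairs. The perturbation in (4.7) tends to zero, while the masses of common transcripts do not. For large $D$ we can therefore couple $\mathbb P^0$ and $\mathbb P^y$ so that the data, signs and replaced branches are identical, and corresponding sources are $l$-linked.

At each remaining vertex, the two sets $S^{0,j}$ intersect, because both contain the initial state. If the corresponding argument sets intersect, so do their images under $F$. By induction, the two transcripts at $u$ are $(l+1)$-linked.

For $g\in\mathcal V_{l+1}$, the right side of (4.9) is thus constant on $\mathcal V_l^\perp$. Differentiating at zero gives $Mg\in\mathcal V_l$. Since $M1=0$, the space $\mathcal V_R$ is invariant and **$M$ is nilpotent on it**.

Next take a unit vector $y\perp\mathcal V_R$, and apply the coupling with $l=R-1$ to $\theta y$, where $\theta=\sqrt\varepsilon$. The two sets $S^R$ at $u$ intersect. Hence the two values of $f$ differ by at most the sum of the oscillations. With $\Lambda=e^{\theta G(y)-\theta^2/2}$, (4.9) and (4.2) yield

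$$|\mathbb E[f(T)(\Lambda-1)]|\le\mathbb E[\operatorname{osc}(T)(1+\Lambda)]\le C\varepsilon.$$

The $L^2$ norm of $\Lambda-1-\theta G(y)$ is at most $\theta^2$. Therefore $|\langle Mf,y\rangle|\le C\sqrt\varepsilon\|f\|$.

Let $g$ be the orthogonal projection of $f$ on $\mathcal V_R$. By (4.10) and $\delta\ge\kappa^{-1/2}\ge\varepsilon^{1/4}$, we obtain $\|f-g\|\le C\sqrt\varepsilon\|f\|$. For small $\varepsilon$ it follows that

$$g\ne0,\qquad\|(M-\lambda I)g\|\le C\sqrt\varepsilon\|g\|.\tag{4.11}$$

**Step 5. Counting information.** Let $\mathcal K$ range over the components of the $R$-linking graph. If the sets $S^0,\dots,S^R$ of a common transcript are nested, its component is determined by $\min S^R\in\Sigma$. Otherwise it is determined by the list of these sets, which has at most $2^Z$ values. By (4.1), the second case has probability at most $1/Z$. So the entropy of the component is at most $(w+2)\log2$.

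The normalized indicators of the components form an orthonormal basis of $\mathcal V_R$. By fact (1),

$$\|M|_{\mathcal V_R}\|_F^2=\sum_{\mathcal K}\pi(\mathcal K)\,\big\|\mathbb E[G\mid T\in\mathcal K]\big\|^2\le2(w+2).$$

By (3.3), there is a positive integer $k\le Cw$ with $\|M^k|_{\mathcal V_R}\|\le4^{-k}\le\lambda^k/2$. On the other hand, (4.11) and $\|M\|\le1$ give $\|M^kg-\lambda^kg\|\le C\sqrt\varepsilon\,\delta^{-1}\|g\|$. Hence $\lambda^k\le C\varepsilon^{1/4}$. Since $\log(1/\lambda)\le4/\sqrt\kappa$, this proves $w\ge cK$. ∎

## 5. Storage Theory for Systems with Two Couplings per Equation

The preceding proof uses long rows. We now show that the barrier also occurs with two couplings per equation, and that it begins as soon as the maximum norm may exceed one.

**Theorem 5.1.** *Let $1/2\le\lambda<1$, $0<\varepsilon\le1-\lambda$ and $K=\log(1/\varepsilon)/(1-\lambda)$. For the local methods of Section 2, $w(\mathcal B(\lambda,1),\varepsilon)\le C\log(1/\varepsilon)$. For every $\beta>1$ there is $c_\beta>0$ such that*

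$$c_\beta K/\log K\le w(\mathcal B(\lambda,\beta),\varepsilon)\le CK\log K.$$

*Proof.* Again only the lower bound remains. We show that delays can imitate the influence of data at a distance of order $w\log w$.

We may enlarge $w$ so that it exceeds a constant depending on $\beta$. The scalar equations $x=\theta x+b$, $0\le\theta\le1/2$, show that $\varphi(\Sigma)$ comes within $2\varepsilon$ of each point of $[1,2]$. Hence

$$2^{-w}\le4\varepsilon.\tag{5.1}$$

**Step 1. Passage to a tree.** Choose $a_1>a_2>0$ with $a_1^2+a_2^2=1$ and $a_1+a_2\le\beta$. Take unknowns $(l,g)$, with $0\le l\le L$ and $g\in\{0,1\}^L$, in lexicographic order. The rows of $B$ in layer $0$ vanish.

In layer $l\ge1$, pair the words that differ only in bit $l$. Both unknowns of a pair depend on the two unknowns with the same words in layer $l-1$. A fair coin assigns to them the rows $\lambda(a_1,a_2)$ and $\lambda(-a_2,a_1)$. Then $I-B\in\mathcal B(\lambda,\beta)$.

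The unknowns on which a given unknown depends form a binary tree. Its vertices have independent labels $\xi$, each consisting of the row, right-hand side and seed. For a vertex $v$ at depth $|v|$, write the product of the coefficients on the path to $v$ as $\lambda^{|v|}\alpha_v$. Then $\sum_{|v|=k}\alpha_v^2=1$.

Apply Lemma 3.2 with $D=D_0=2$, and select a rule that recurs as $L\to\infty$. Pass to the limit with $S^{R,j}$ in place of $S^R$, and then let $j\to\infty$. At the root of the infinite tree we get

$$\mathbb E\max_{z\in S^R}|\varphi(z)-X|^2\le2\varepsilon^2,\qquad X=\sum_v\lambda^{|v|}\alpha_vb_v.\tag{5.2}$$

Here $X$ is centred, its variance is $\sigma^2=(1-\lambda^2)^{-1}$, and $X/\sigma$ satisfies the hypothesis of fact (1).

**Step 2. A stationary recursion.** Fix a label $\xi$ and values $z_1,z_2$ of the children. Iterate the rule in its own register, starting from the initial state $z^0(\xi)$. Let $\Phi(\xi,z_1,z_2)$ be a point on the cycle eventually reached. If each $z_i$ lies in the set $S^l$ of its child, then $\Phi$ lies in the set $S^{l+1}$ of the parent. Indeed, the whole cycle lies in $\Omega$, and by (3.1) it then lies successively in $S^1,\dots,S^{l+1}$.

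Let $\mathcal D$ be the compact convex set of laws of random elements chosen from $\Omega$ at the root, where the choice may depend on all labels. Let $\Sigma_0$ be the union of their supports, and fix $\nu$ in the relative interior of $\mathcal D$.

A *step* draws a label, applies $\Phi$, and with probability $\eta$ replaces the result by an independent draw from $\nu$. We will take $\eta>0$ very small. Let the two inputs be independent given the label, with laws that may depend on it. Then:

(a) input laws in $\mathcal D$ give an output law in $\mathcal D$;

(b) arbitrary input laws on $\Sigma_0$ give an output law in the affine hull of $\mathcal D$.

Property (a) follows from the preceding observation on $\Phi$. For (b), note that with positive probability $\Omega$ contains both $\Phi(\xi,z_1,z_2)$ and $z^0(\xi)$. The difference of their point masses is therefore parallel to $\mathcal D$, and the law of $z^0(\xi)$ belongs to $\mathcal D$.

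By Brouwer's theorem, a step has a stationary law $\pi\in\mathcal D$. Since $\eta>0$, this law is relatively interior and positive on $\Sigma_0$. Norms below are those of $L^2(\pi)$. Put $\ell=\log(1/\pi)$ and $\psi=w+\ell$. Since $\pi(\ell>w+x)\le e^{-x}$, we have $\|\psi\|\le Cw$.

After $R$ steps from laws in $\mathcal D$, the output can be realized in $S^R$, except with probability at most $2^R\eta$. For small $\eta$, (5.2) shows that every such output law $\mu$, including $\pi$, satisfies

$$\Big|\int\varphi\,d\mu\Big|\le3\varepsilon.\tag{5.3}$$

Starting these steps from $\pi$ gives a pair $(X,z)$ such that $z$ has law $\pi$ and $\mathbb E|\varphi(z)-X|^2\le9\varepsilon^2$. In particular $\|\varphi\|\le2\sigma$. Put $g_0(z)=\mathbb E[X\mid z]/\sigma$. This function is centred, $\|g_0\|\le1$, and $|g_0|\le\sqrt{2\ell}\le\psi$.

Let $r$ be the least integer with $a_1^r\le1/(1000w)$. Then $r\le C\log w$, and we may assume $2^r\le e^w$. Perform $r$ steps from independent leaf states $z_v$ of law $\pi$, and let $z$ be the state at the root. Define

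$$Vg(z)=\mathbb E\Big[\sum_{|v|=r}\alpha_v\Big(g(z_v)-\int g\,d\pi\Big)\,\Big|\,z\Big].$$

The operator $V$ is a contraction whose range consists of centred functions. Its power $V^j$ is given by the same formula at depth $rj$.

Attach independent copies $(X_v,z_v)$ of the above pair at that depth. Then $\langle\varphi,V^jg_0\rangle=\sigma^{-1}\mathbb E[\varphi(z)\sum\alpha_vX_v]$, while $\mathbb E[X\sum\alpha_vX_v]=\lambda^{rj}\sigma^2$. Therefore (5.2) gives

$$\langle\varphi,V^jg_0\rangle\ge\sigma\lambda^{rj}-3\varepsilon,\tag{5.4}$$

provided $2^{rj+R}\eta$ is sufficiently small. We will use only $j\le Cw$, with $C$ independent of $\eta$, so we can fix $\eta$ accordingly.

**Step 3. A resolvent estimate.** Condition on the root state $z$ and on the labels $\Xi$ above depth $r$. Let $p_v$ be the resulting density of $z_v$ with respect to $\pi$, and let $k_v$ be its relative entropy. By fact (2), $\sum_vk_v\le\log(1/\mathbb P(z\mid\Xi))$. Jensen's inequality then gives

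$$\mathbb E\Big[\sum_vk_v\,\Big|\,z\Big]\le\ell(z).\tag{5.5}$$

We have $Vg(z)=\mathbb E[\sum_v\alpha_v\int(p_v-1)g\,d\pi\mid z]$. Split this as $V=V_1+V_2$ by restricting the integrals to $\{p_v\le2\}$ and $\{p_v>2\}$ respectively.

The function $\phi(p)=p\log p-p+1$ is at least $(p-1)^2/4$ on $[0,2]$, and at least $(p-1)/4$ on $[2,\infty)$. The first bound, (5.5) and the Cauchy–Schwarz inequality give

$$|V_1g|\le2\sqrt\ell\,\|g\|\le w^{-1/2}\psi\|g\|.$$

For $V_2$, use $\psi\le5w+\ell\,1_{\{\ell>4w\}}$ and Young's inequality $(p-1)_+\ell\le2\phi(p)+2e^{\ell/2}$. Since $\int_{\ell>4w}e^{\ell/2}d\pi\le e^{-w}$,

$$\int_{p_v>2}(p_v-1)\psi\,d\pi\le22wk_v+2e^{-w}.$$

Consequently $|g|\le\psi$ implies $|V_2g|\le a_1^r(22w\ell+2)\le\psi/40$.

It follows that $H(\zeta)=\zeta(I-\zeta V_2)^{-1}V_1$ is analytic for $|\zeta|\le20$, and that $|H(\zeta)g|\le40w^{-1/2}\psi\|g\|$ there. Hence $\|H(\zeta)\|_F^2\le Cw$. By fact (3), the function $\Delta(\zeta)=\det_2(I-H(\zeta))$ satisfies $|\Delta|\le e^{Cw}$, and $\Delta(0)=1$.

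We use the following consequence of the minimum modulus theorem [15, Ch. I, Theorem 11]. If $\Delta$ is analytic on $|\zeta|\le20$, with $\Delta(0)=1$ and $|\Delta|\le e^m$, then $|\Delta|\ge e^{-Cm}$ on some circle $|\zeta|=\varrho\in[2,3]$.

Now $I-\zeta V=(I-\zeta V_2)(I-H(\zeta))$ and $|(I-\zeta V_2)^{-1}g_0|\le2\psi$. Fact (3) therefore gives

$$\|(I-\zeta V)^{-1}g_0\|\le\Gamma:=e^{Cw}\qquad\text{for }|\zeta|=\varrho.$$

Let $u_j$, $j\in\mathbb Z$, be the Laurent coefficients of this vector on that circle. They are real and satisfy $\|u_j\|\le\Gamma\varrho^{-j}$. Moreover $u_j-Vu_{j-1}$ equals $g_0$ for $j=0$ and vanishes otherwise.

Put $y_j=V^jg_0-u_j$ for $j\ge0$, and $y_j=-u_j$ for $j<0$. Then

$$y_{j+1}=Vy_j,\qquad\|y_j\|\le N_j:=1+\Gamma\varrho^{-j},\qquad N_j\le3N_{j+1}\qquad(j\in\mathbb Z).$$

Choose $j_1\le Cw$ with $\Gamma2^{-j_1}\le2^{-w}$. Then

$$N_{j_1}\le2,\qquad\|y_{j_1}-V^{j_1}g_0\|\le2^{-w}.\tag{5.6}$$

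**Step 4. Producing a bias.** Fix a large integer $J$. Put $d_{-J}(\theta)=\theta y_{-J}$, and define recursively

$$1+d_{j+1}(\theta)=\mathbb E\Big[\prod_{|v|=r}\big(1+d_j(\alpha_v\theta)(z_v)\big)\,\Big|\,z\Big].$$

All the $d_j$ are centred. When the factors are probability densities, this formula propagates them through $r$ steps. We claim that

$$\|d_j(\theta)-\theta y_j\|\le50N_j^2\theta^2\qquad\text{for }|\theta|\le1/(50N_j).\tag{5.7}$$

This is clear for $j=-J$. Assume it for $j$, and let $|\theta|\le1/(50N_{j+1})$. Since $|\alpha_v|\le10^{-3}$, the hypothesis applies to every $\alpha_v\theta$. It gives

$$Q:=\sum_v\|d_j(\alpha_v\theta)\|^2\le4N_j^2\theta^2\le36N_{j+1}^2\theta^2<1.$$

Expand the product with the labels fixed. Its terms are orthogonal. Those of degree at least two have total norm at most $(e^Q-1-Q)^{1/2}\le Q$. Replacing each linear term by $\alpha_v\theta y_j(z_v)$ costs at most

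$$50N_j^2\theta^2\Big(\sum_v\alpha_v^4\Big)^{1/2}\le N_{j+1}^2\theta^2.$$

Conditional expectation is a contraction and $Vy_j=y_{j+1}$. This proves (5.7) for $j+1$.

Take $\theta=\sqrt\varepsilon\le1/100$ at level $j_1$. The perturbations at the bottom of the tree have norm at most $10^{-3(J+j_1)}N_{-J}$, which tends to zero as $J\to\infty$. For large $J$ they therefore define probability laws arbitrarily close to $\pi$.

After one step, these laws lie in $\mathcal D$, by property (b) and because $\pi$ is relatively interior. By (a) they stay there. Thus (5.3) applies both to $\pi$ and to $(1+d_{j_1}(\theta))\pi$. Together with (5.4), (5.6) and (5.7), this yields

$$6\varepsilon\ge\langle\varphi,d_{j_1}(\theta)\rangle\ge\sqrt\varepsilon\,\big(\sigma\lambda^{rj_1}-3\varepsilon-2\sigma2^{-w}\big)-400\sigma\varepsilon.$$

By (5.1) and $\sigma\ge1$, we get $\lambda^{rj_1}\le C\sqrt\varepsilon$. Since $rj_1\le Cw\log w$ and $\log(1/\lambda)\le2\delta$, it follows that $w\log w\ge cK$. This proves the theorem. ∎

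We close with three remarks.

**Remark 5.1.** Theorem 4.1 limits what auxiliary real variables can achieve under the contraction hypothesis of [4]. Suppose that for every $A\in\mathcal S(\kappa)$ we have an operator $T$ on $[-1,1]^{mn}$ that is local in the sense of Section 2 and satisfies $\|T(z)-z^*\|_\infty\le\vartheta\|z-z^*\|_\infty$. Suppose also that $L$ times the first variable of each processor in $z^*$ gives accuracy $\varepsilon/2$. Here $m$, $L\ge1$ and $\vartheta<1$ are independent of $A$.

Rounding produces a method with $O(m\log(L/(\varepsilon(1-\vartheta))))$ bits. If $L$ and $(1-\vartheta)^{-1}$ are bounded by a fixed power of $1/\varepsilon$, then $m\ge c\sqrt\kappa$, with $c$ depending on that power. In particular, no fixed number of auxiliary variables suffices for all $\kappa$.

**Remark 5.2.** For maximum norm contractions, [4] shows that delaying a processor's own old value does not affect convergence. Theorem 4.1 shows that on the full positive definite class, allowing this delay multiplies the storage needed for (2.2) by at least $c\sqrt\kappa$.

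**Remark 5.3.** The lower bounds are worst-case statements, and the schedules may depend on the data and deliver values out of order. We give no useful bound on the order of the hard matrices, nor on their row length in Theorem 4.1. We do not cover global preprocessing of $A$, or round counts that grow with the order or row length of $A$. It remains open whether Theorem 4.1 holds for symmetric matrices with a fixed number of nonzeros per row.
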